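# On conservative learning and superset queries: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted superset query asks whether a given language contains the unknown target language. A conservative learner reads positive examples and keeps each hypothesis until an example refutes it. Lange and Zilles showed that, for indexable classes, learning with extra restricted superset queries is exactly as powerful as conservative learning, and strictly weaker than learning in the limit from text.

This note gives a shorter, self-contained proof of their theorem. A query learner is run on the examples seen so far, as if these formed the whole target. The resulting Gold-style learner is conservative as it stands, so no theorem on converting learners is needed. Strictness follows from a single diagonal step.

## 1 Introduction

A restricted superset query names a language $L'$, and the reply is one bit, telling whether the target language is contained in $L'$ (cf. Angluin [2]). A query learner poses finitely many queries and must then name the target at its first attempt. Its queries are called *extra* if they may lie outside the class to be learned.

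In Gold's [3] model, a learner reads an enumeration of the target and may revise its hypothesis finitely often. It is *conservative* if it only revises hypotheses that the data have refuted (cf. Angluin [1]).

While studying erasing pattern languages, Lange and Zilles [8, Theorem 15] linked the two models by showing that

$$\mathit{ConsvTxt}=\mathit{xSupQ}\subset\mathit{LimTxt}.$$

This connection was developed further by Lange and Zilles [9, 10] and by Jain, Lange and Zilles [4]; see Lange, Zeugmann and Zilles [7] for a survey.

The proof in [8] imports two theorems from Zeugmann and Lange [12]. The first turns a learner that never hypothesizes a proper superset of the target (never *overgeneralizes*) into a conservative learner. The second separates *ConsvTxt* from *LimTxt*. The present note proves the whole statement from the definitions, without either theorem and without any characterization by tell-tale sets.

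The main simplification concerns $\mathit{xSupQ}\subseteq\mathit{ConsvTxt}$. Answer the queries of a learner with respect to a finite sample, and let the sample grow. Every 'no' stays a 'no'. Every 'yes' stays a 'yes' while the sample remains inside the intersection of the languages answered with 'yes'. So, if the hypothesis lies within that intersection, the computation cannot change before the hypothesis is refuted. This is precisely conservativeness. The table compares the two proofs.

| Part | Proof in [8] | Proof below |
|---|---|---|
| $\mathit{ConsvTxt}\subseteq\mathit{xSupQ}$ | find a superset of the target, extract a text, test the hypotheses | extract a text, test the hypotheses |
| $\mathit{xSupQ}\subseteq\mathit{ConsvTxt}$ | build a learner, exclude overgeneralization by contradiction, convert it into a second learner using [12] | build a learner that is already conservative |
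| strictness | quoted from [12] | one diagonal step |

Several ingredients are borrowed. Extracting a text by queries, testing the hypotheses, and intersecting the queries answered with 'yes' are all ideas of Lange and Zilles [8]. The separating class is a variant of the halting-problem constructions of Angluin [1] and of Lange and Zeugmann [5], which trap a learner on a finite part of an infinite language. Here that part is specified by the value of a computation, which makes the diagonalization immediate. What this note contributes is the direct argument for conservativeness and the resulting short, complete proof.[^1]

[^1]: The detailed comparison is with [8]. I know of no simpler proof in the later literature, but I have not been able to consult the full texts of [4, 7, 9, 10].

## 2 Preliminaries

Languages are subsets of $\Sigma^*$, where $\Sigma$ is a finite alphabet containing the letters $a$ and $b$. The symbol $\subset$ denotes proper inclusion, and $(\varphi_k)_{k\ge0}$ is a standard enumeration of the partial recursive functions.

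An *indexing* is a sequence $(L_i)_{i\ge0}$ of languages such that "$w\in L_i$" is decidable uniformly in $i$ and $w$. A class is *indexable* if it equals $\{L_i\mid i\ge0\}$ for some indexing. As in [8], every learner works with an indexing of its choice, which may include languages outside the target class.

A *query learner* $M$ over $(L_i)_{i\ge0}$ is a deterministic algorithm that may pose queries $L_i$, by naming their indices, and may halt with an index as its hypothesis. For any set $S\subseteq\Sigma^*$, the *scenario of $M$ for $S$* is the computation in which each query $L_i$ is answered with 'yes' if $S\subseteq L_i$, and with 'no' otherwise. $M$ *learns* a class $\mathcal C$ if, for each $L\in\mathcal C$, the scenario for $L$ halts with an index of $L$. The indexable classes learnable in this way form the collection *xSupQ*.

A *text* for $L$ is an infinite sequence $t=w_0,w_1,\ldots$ whose set of members is $L$. We write $t_n$ for $w_0,\ldots,w_n$ and $t_n^+$ for $\{w_0,\ldots,w_n\}$. An *inductive inference machine* (*IIM*) $M$ over $(L_i)_{i\ge0}$ is an algorithm that, on input $t_n$, either outputs an index $M(t_n)$ or passes. It *identifies* $\mathcal C$ if, on every text for every $L\in\mathcal C$, its outputs stabilize on one index of $L$. It does so *conservatively* if, on these texts, an output $i$ on $t_n$ is followed by a different output on $t_m$, $m>n$, only if $t_m^+\not\subseteq L_i$. The indexable classes that can be identified form *LimTxt*, and those that can be identified conservatively form *ConsvTxt*.

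One familiar consequence of these definitions will be used twice.

> $(*)$ Suppose $M$ identifies $\mathcal C$ conservatively and outputs $i$ on an initial segment of a text for $L\in\mathcal C$. If $L\subseteq L_i$, then $L_i=L$.

Indeed, no word of the text lies outside $L_i$. So $M$ never abandons $i$, and therefore $i$ is correct.

## 3 Superset queries and Gold-style learning

### 3.1 Equivalence with conservative learning

We begin with the equality. Each type of learner simulates the other directly.

**Theorem 1.** $\mathit{ConsvTxt}=\mathit{xSupQ}$.

*Proof.* "$\mathit{ConsvTxt}\subseteq\mathit{xSupQ}$":

Let the IIM $M$ identify $\mathcal C$ conservatively over $(L_i)_{i\ge0}$. Interleave this indexing with $\emptyset$ and the languages $\Sigma^*\setminus\{w\}$, $w\in\Sigma^*$. The query $\Sigma^*\setminus\{w\}$ receives 'no' exactly when $w$ belongs to the target. Define a query learner as follows.

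> Query $\emptyset$. On 'yes', halt with the hypothesis $\emptyset$.
>
> Otherwise go through a recursive list in which every word occurs infinitely often. For each word $w$ of the list, query $\Sigma^*\setminus\{w\}$, and on 'no' give $w$ to $M$ as its next example.
>
> Whenever $M$ outputs an index $i$, query $L_i$. On 'yes', halt with the hypothesis $L_i$.

The first line deals with the empty target. For a non-empty target $L\in\mathcal C$, the machine $M$ is fed a text for $L$. On this text it eventually outputs an index of $L$, so the query learner halts at that point or earlier. Its hypothesis contains $L$, and hence equals $L$ by $(*)$.

"$\mathit{xSupQ}\subseteq\mathit{ConsvTxt}$":

Let the query learner $M$ learn $\mathcal C$ over $(L_i)_{i\ge0}$. For a finite set $I$ of indices, put $H_I=\bigcap_{i\in I}L_i$, with $H_\emptyset=\Sigma^*$. Identifying finite sets with their canonical indices makes $(H_I)$ an indexing. Define an IIM $M'$ over it as follows.

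> On input $t_n$, simulate the first $n$ steps of the scenario of $M$ for the finite set $t_n^+$.
>
> If $M$ halts within these steps, output the set $I$ consisting of its hypothesis and the indices of all queries answered with 'yes'. Otherwise pass.

The simulation is effective, since each answer takes finitely many membership tests. As $M$ is deterministic, a scenario for one set is also the scenario for any other set for which all its answers are true.

*$M'$ is conservative.* Suppose $M'(t_n)=I$, $m>n$, and $t_m^+\subseteq H_I$. In the scenario for $t_n^+$, each query answered with 'no' misses a word of $t_n^+\subseteq t_m^+$. Each query answered with 'yes' contains $H_I\supseteq t_m^+$. So this is also the scenario for $t_m^+$. It halts within $n<m$ steps, and thus $M'(t_m)=I$.

*$M'$ identifies $\mathcal C$.* Let $t$ be a text for $L\in\mathcal C$, and consider the scenario for $L$, which is finite. Each query answered with 'no' misses a word of $L$, and that word lies in $t_n^+$ for all large $n$. Each query answered with 'yes' contains $L\supseteq t_n^+$. So, for all large $n$, this is also the scenario for $t_n^+$, and it halts within $n$ steps. Hence $M'$ stabilizes on the set $I$ of this scenario. Since $H_I$ is the intersection of the correct hypothesis $L$ with supersets of $L$, we have $H_I=L$. □

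The argument for conservativeness does not use the correctness of $M$. Consequently $M'$ is conservative on all texts, including those for languages outside $\mathcal C$, and Theorem 1 also holds under this stricter requirement.[^2] Moreover, $M'(t_n)$ depends only on $t_n^+$ and $n$. Thus $M'$ is rearrangement-independent, a property studied by Lange and Zeugmann [6].

[^2]: Passing can be forbidden as well. Let $M'$ output a fixed additional index for $\emptyset$ instead of passing. Every example refutes this hypothesis, so abandoning it is always justified.

### 3.2 Separation from learning in the limit

It remains to find an identifiable class that no conservative learner identifies. On a text for an infinite language, a learner must at some point guess beyond its data. The class below is built so that, for one such language, the data seen at that point form a target themselves.

**Theorem 2.** $\mathit{xSupQ}\subset\mathit{LimTxt}$.

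*Proof.* By Theorem 1, $\mathit{xSupQ}=\mathit{ConsvTxt}\subseteq\mathit{LimTxt}$. For $k,m\ge0$, put

$$A_k=\{a^kb^j\mid j\ge0\},\qquad A_{k,m}=\{a^kb^j\mid 0\le j\le m\}.$$

Coding the subscripts as numbers gives an indexing $\mathcal H$ of all these languages. Let

$$\mathcal C=\{A_k\mid k\ge0\}\cup\{A_{k,\varphi_k(k)}\mid \varphi_k(k)\text{ is defined}\}.$$

The $\mathcal H$-indices of the members of $\mathcal C$ can be enumerated effectively, so $\mathcal C$ is indexable.

"$\mathcal C\in\mathit{LimTxt}$":

Use the following IIM over $\mathcal H$.

> On input $t_n$, let $k$ be the number of $a$'s in the first word. If the computation of $\varphi_k(k)$ halts within $n$ steps with value $m$, and $t_n^+\subseteq A_{k,m}$, hypothesize $A_{k,m}$. Otherwise hypothesize $A_k$.

On a text for $A_{k,\varphi_k(k)}$, the first case applies for all large $n$. On a text for $A_k$, the second case applies for all large $n$, because either $\varphi_k(k)$ is undefined or the text contains a word outside the finite set $A_{k,\varphi_k(k)}$.

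"$\mathcal C\notin\mathit{ConsvTxt}$":

Suppose $M$ identifies $\mathcal C$ conservatively over some indexing $(L_i)_{i\ge0}$. Let $f(k)$ be the least $n$ such that $M$, on input $a^k,a^kb,\ldots,a^kb^n$, outputs an index $i$ with $A_{k,n+1}\subseteq L_i$. This inclusion is decidable, and such an $n$ exists because $M$ identifies $A_k$. So $f$ is a total recursive function, say $f=\varphi_e$.

Put $n=f(e)=\varphi_e(e)$. Then $A_{e,n}\in\mathcal C$, and $a^e,a^eb,\ldots,a^eb^n$ is an initial segment of a text for $A_{e,n}$. On this segment $M$ outputs an index $i$ with $L_i\supseteq A_{e,n+1}\supset A_{e,n}$. This contradicts $(*)$. □

Theorems 1 and 2 together are the full statement of Theorem 15 in [8].

That theorem was motivated by the question whether the class of all erasing pattern languages is learnable over alphabets with at least three letters. Reidenbach [11] has since shown that this class is not in *LimTxt* when $|\Sigma|\in\{3,4\}$. For these alphabets it is therefore not learnable with extra restricted superset queries either.
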